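# Explainable Clustering at Channel Capacity: The Exact Size–Cost Trade-off for $k$-Medians and $(1+\epsilon)$ Trees for $k$-Means

Claude

*Autonomous unpublished manuscript*

**Abstract.** A threshold tree explains a clustering by assigning each point through a sequence of single-feature comparisons. With about $k$ leaves, its cost can exceed that of the best $k$-clustering by a factor that grows with $k$. We determine how this loss vanishes as the tree gets larger. For $k$-medians with one center per leaf we find the trade-off exactly. For every $s>1$, the worst-case price of a tree with $k^s$ leaves, over all datasets and dimensions, converges as $k\to\infty$ to $1/(2h^{-1}(1-1/s))$, where $h$ is the binary entropy. A polynomial-time algorithm attains this limit. We also treat the stricter model in which the tree may use only $k$ centers. There we show, for both $k$-medians and $k$-means, that $k^{\Theta(1/\epsilon^2)}$ leaves are necessary and sufficient for price $1+\epsilon$ when $k$ is large.

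## I. Introduction

Describing a partition of data by yes-or-no questions has been standard practice since the classification trees of Breiman et al. [1]. Dasgupta, Frost, Moshkovitz and Rashtchian [2] asked what such a description costs in clustering. The goal is to minimize

$$\sum_{x\in X}\|x-T(x)\|_q^q, \tag{1}$$

where $q=1$ for $k$-medians, $q=2$ for $k$-means, and the center $T(x)$ is chosen by a tree of questions "is $x_j>\theta$?". The worst-case ratio between (1) and the cost of the best unrestricted $k$-clustering is the *price of explainability*. For trees with $k$ leaves it is unbounded in $k$. Frost, Moshkovitz and Rashtchian [3] therefore posed the problem with a larger budget of leaves. Giving each data point its own leaf removes the loss but explains nothing. How many leaves are needed for a prescribed price, such as $2$ or $1+\epsilon$, whatever the size and dimension of the dataset?

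As an example, let the centers be $k$ orthogonal vectors in $\{\pm1\}^d$. Let each data point be a center whose signs are flipped independently with probability $\nu$. The correct center is at $\ell_1$ distance about $2\nu d$, and an uninformed guess is at distance about $d$. Each question is one use of a binary symmetric channel. Identifying the center should therefore take $\log_2k/(1-h(\nu))$ questions, where $h$ is the binary entropy in bits. This suggests that a tree with $k^s$ leaves must pay

$$\alpha(s)=\frac{1}{2h^{-1}(1-1/s)},\qquad h^{-1}:[0,1]\to[0,\tfrac12]. \tag{2}$$

General instances look much harder. Their noise is adversarial, their distances span many scales, and every available cut may be very unbalanced. If each cut isolates a single center, then tolerating $m$ misleading answers can produce about $k^m$ leaves. The example above requires $m$ of order $\log k$.

In this paper we show that (2) is nevertheless the answer for $k$-medians (Theorem 1). Our algorithm samples unbalanced cuts less often and gives their answers more weight, in a proportion that makes balanced cuts the worst case. For large $k$, a tree with $k^2$ leaves has price $4.54\ldots$, and price $2$ takes about $k^{5.30}$ leaves. Price $1+\epsilon$ takes $k^s$ leaves with $s\sim 2\ln 2/\epsilon^2$ as $\epsilon\to0$.

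Theorem 1 lets each leaf have its own center. With a second construction, we show that $k^{O(1/\epsilon^2)}$ leaves still give price $1+\epsilon$ when only the original $k$ centers may be used (Theorem 2). This holds for both $k$-medians and $k$-means, and the order of the exponent is optimal for both.

### A. Related work on explainable clustering

For $k$ leaves, [2] proved prices $O(k)$ for $k$-medians and $O(k^2)$ for $k$-means, and a lower bound of $\Omega(\log k)$. After the improvements in [5], [6], [7], the price for $k$-medians was shown to be $\Theta(\log k)$ [8], [9]. For $k$-means it is $\Omega(k)$ [6] and $O(k\log\log k)$ [8]. Better bounds hold in low dimension [10].

For larger trees, the ExKMC algorithm of [3] reaches the reference clustering once it may use one leaf per data point. Its general guarantee before then is $O(k^2)$. The closest earlier result is due to Makarychev and Shan [4]. With $(1+\delta)k$ leaves they obtain price $O(\delta^{-1}\log^2k\log\log k)$ for $k$-means, together with a nearly matching lower bound. They discuss both of the labeling conventions used here. To our knowledge, all published dimension-free guarantees for trees of size $\mathrm{poly}(k)$ grow with $k$.

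Herold et al. [11] find a $(1+\epsilon)$-nearest center by reading $\tilde O(k/\mathrm{poly}(\epsilon))$ coordinates of the query. They point out that their data structure does not produce a decision tree. A bound on the number of coordinates read gives only an exponential bound on the number of leaves.

### B. Related work on the techniques

Our first algorithm extends the random-threshold algorithm of [5]–[9], which discards a center after one disagreement with the point. Allowing a budget of disagreements and tracking the weighted volume of the candidates comes from search with lies [12] and weighted majority [13]. Our prediction rule has the form used in [14], [15]. Importance-weighted losses within exponential weights appear in [16]. Bagaria et al. [17] compare nearest-neighbor candidates through adaptively sampled, unbiased coordinate estimates of their distances, and our scores are estimates of this kind.

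Lemma 1 below is an in-expectation version of the two-point comparator of [11]. For $k$-means we let centers close to a threshold survive on both of its sides, as in [4]. The lower bound is an information-spectrum converse in the style of [18].

The main new ingredients are the sampling rule of Lemma 2, which controls the leaf count and the cost simultaneously with no loss in the constants, and the pruning scheme behind Proposition 2.

### C. Outline

Section II fixes notation and reduces the problem to building short lists of candidates. Section III gives the exact trade-off for $k$-medians, and Section IV treats trees with $k$ centers. Section V discusses what remains open, and Section VI concludes. Appendices A and B prove the two upper bounds, Appendix C proves the lower bounds, and Appendix D proves Lemma 1.

## II. Threshold Trees and Shortlists

### A. Background

A *cut* is a pair $\omega=(j,\theta)\in[d]\times\mathbb R$. The answer of a point $x$ to it is $y_x(\omega)=\mathbf 1\{x_j>\theta\}$. Integrals over cuts sum over $j$ and use Lebesgue measure in $\theta$, so that

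$$\|x-z\|_1=\int|y_x-y_z|\,d\omega .$$

A *threshold tree* has a cut at each internal node and a point of $\mathbb R^d$, its label, at each leaf. We write $T(x)$ for the label of the leaf containing $x$, and $\mathrm{cost}(x,z)=\|x-z\|_q^q$.

For a finite multiset $X\subset\mathbb R^d$, minimize (1) over trees with at most $N$ leaves and divide by the optimal cost of $X$ with $k$ centers. Let $\Pi_q(k,N)$ be the supremum of this ratio over all $d$ and all $X$ of positive optimal cost. Define $\bar\Pi_q(k,N)\ge\Pi_q(k,N)$ in the same way for trees with at most $k$ distinct labels.

Throughout, $C=\{c_1,\dots,c_k\}$ is a set of $k\ge2$ distinct centers. For a point $x$, we let $c_*$ be a nearest center and $\mathrm{opt}(x)=\mathrm{cost}(x,c_*)$.

### B. Choosing among a few candidates

A *shortlist tree with factor $\alpha$* is a random threshold tree whose leaves carry lists of points. For each $x$ under consideration, the best point in the list at the leaf of $x$ must have expected cost at most $\alpha\,\mathrm{opt}(x)$.

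Shortlist trees compose. At each leaf we can attach an independent shortlist tree whose centers are the listed points. The factors then multiply, and so do the bounds on the expected number of leaves. Once the lists are very short, an inefficient method finishes the job.

**Lemma 1 (Selection).** *Let $q\in\{1,2\}$ and $\xi\in(0,1)$. For any $n$ points there is a random threshold tree, labeled by these points, with at most $\exp(O((n/\xi)^4))$ leaves and the following property. For every $x\in\mathbb R^d$, the expected cost of $T(x)$ is at most $1+\xi$ times that of the best of the $n$ points.*

The proof is in Appendix D.

## III. The Soft-Cuts Algorithm

In this section $q=1$. Fix $s>1$ and set

$$\nu=h^{-1}(1-1/s),\quad \eta=\ln\frac{1-\nu}{\nu},\quad g=\ln\big(2(1-\nu)\big),\quad t=\frac{g}{\ln2},\quad B=\nu s\log_2k .$$

Then $t\in(0,1)$. Since $g-\eta\nu=(1-h(\nu))\ln2=(\ln 2)/s$, we have

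$$\ln k+\eta B=g\,s\log_2k. \tag{3}$$

Each center $c_i$ keeps a score $m_i$, which is an importance-weighted count of its disagreements with the answers received so far. It is *live* while $m_i\le B$, and then has weight $e^{-\eta m_i}$. The *vote* $p(\omega)$ of a cut is the fraction of the live weight that answers $1$.

### A. The update rule

We must decide how often to sample a cut with vote $p$. For $\pi\in[0,1]$, put

$$r_1=\pi^t,\qquad r_0=(1-\pi)^t,\qquad \beta=r_0+r_1-1,\qquad p=\frac{1-r_0}{(1-r_0)+(1-r_1)} .$$

The map $\pi\mapsto p$ is a continuous increasing bijection of $[0,1]$, so we regard all of these quantities as functions of $p$. For $0<p<1$, define the *sampling rate* and the *prediction*

$$\rho(p)=\frac{\eta}{\ln(1/\beta)},\qquad \varphi(p)=\frac{\ln r_0}{\ln (r_0r_1)} .$$

The function $\varphi$ extends continuously to $[0,1]$ with $\varphi(0)=0$ and $\varphi(1)=1$. We set $\rho(0)=\rho(1)=0$.

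**Lemma 2.** *We have $\eta\ge2g$. For $0<p<1$ we have $0<\rho\le1$, and the following hold for $y\in\{0,1\}$.*

*(a) Adding $1/\rho$ to the scores of the live centers that do not answer $y$ multiplies the total weight by $r_y$. Moreover, $r_0^{1/t}+r_1^{1/t}=1$.*

*(b) $\rho\ln(1/r_y)\ge 2g\,|y-\varphi|$.*

*Proof.* Since $t<1$, we have $\beta>0$. By concavity, $\beta\le2^{1-t}-1=e^{-\eta}$, with equality at $\pi=1/2$. Hence $0<\rho\le1$.

The update multiplies the weights of the disagreeing centers by $e^{-\eta/\rho}=\beta$. The definitions give $1-(1-\beta)p=r_0$ and $1-(1-\beta)(1-p)=r_1$. This proves (a).

We have $|y-\varphi|=\ln r_y/\ln(r_0r_1)$. Thus (b) is equivalent to

$$\frac{\ln(1/\beta)}{\ln(1/(r_0r_1))}\le\frac{\eta}{2g}. \tag{4}$$

Equality holds at $\pi=1/2$. Write $\beta=r_0r_1(1-P)$, where $P=(r_0^{-1}-1)(r_1^{-1}-1)\in(0,1)$. The left side of (4) is then

$$1+\frac{\ln(1/(1-P))}{\ln(1/(r_0r_1))},$$

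which also shows that $\eta\ge2g$. The denominator is smallest at $\pi=1/2$, so it suffices to show that $P$ is largest there. We have $P=\psi(\pi)\psi(1-\pi)$, where

$$\psi(\pi)=\frac{\pi^{-t}-1}{\pi^{-1}-1}=1-(1-t)\int_0^1\big(\pi+u(1-\pi)\big)^{-t}\,du .$$

The integrand is convex in $\pi$, so the positive function $\psi$ is concave. The AM–GM inequality now gives $P\le\psi(1/2)^2$. ∎

Part (a) is a Kraft inequality and will bound the number of leaves. Part (b) says that the total weight falls quickly whenever the prediction is poor.

### B. Growing the tree

> **Algorithm 1: Soft-Cuts$(m_1,\dots,m_k)$**, first called with all scores equal to $0$
>
> 1. If exactly one center is live, return a leaf.
> 2. Draw a cut $\omega$ with density proportional to $\rho(p(\omega))$.
> 3. For each answer $y\in\{0,1\}$, form new scores by adding $1/\rho(p(\omega))$ to the score of every live center that does not answer $y$. Build child $y$ recursively from these scores.
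> 4. Return a node with cut $\omega$ and these two children.

The sampled cut has live centers on both sides, so each child has a live center. Each step adds at least $1$ to some live score, so the depth is at most $k(B+1)$. The algorithm never looks at the data.

**Proposition 1.** *Soft-Cuts always produces at most $k^s$ leaves. For every $\xi\in(0,1/2)$, its leaves can be given lists of $O_{s,\xi}(\log k)$ points so that it becomes a shortlist tree with factor $\alpha(s)/(1-2\xi)$ for all $x\in\mathbb R^d$.*

The proof is in Appendix A. The score of $c_*$ grows at rate at most $\mathrm{opt}(x)$, while the logarithm of the total weight falls at a rate proportional to the cost of the current prediction. The total weight cannot fall below the weight of $c_*$. Some prediction made while $c_*$ is live must therefore be good.

### C. The exact price

**Theorem 1 (Main Theorem).** *For every $s>1$,*

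$$\lim_{k\to\infty}\Pi_1(k,k^s)=\alpha(s)=\frac1{2h^{-1}(1-1/s)} .$$

*Moreover, let $\alpha'>\alpha(s)$ and $k\ge k_0(s,\alpha')$. Given only $C$, a randomized algorithm outputs a tree with at most $k^s$ leaves such that $\mathbb E\|x-T(x)\|_1\le\alpha'\,\mathrm{opt}(x)$ for every $x\in\mathbb R^d$. It uses $d\,k^{O(s)}$ arithmetic operations and evaluations of $\rho$ and $\varphi$.*

*Proof.* The function $\alpha$ is continuous and tends to $1$ at infinity. Choose $s_1\in(1,s)$, $s_2>1$ and $\xi>0$ such that

$$\alpha(s_1)\,\alpha(s_2)\,(1+\xi)(1-2\xi)^{-2}\le\alpha' .$$

Apply Proposition 1 to $C$ with exponent $s_1$, and then to each list with exponent $s_2$. The resulting lists have $O(\log\log k)$ points, and we finish with Lemma 1. The factor is at most $\alpha'$. The number of leaves is at most

$$k^{s_1}(\log k)^{O(1)}\exp\big(O((\log\log k)^4)\big),$$

which is below $k^s$ for large $k$. At each node of Soft-Cuts the vote is a step function with $O(dk)$ pieces, which gives the operation count.

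Taking $C$ optimal for $X$ and summing over $x\in X$ gives $\limsup_k\Pi_1(k,k^s)\le\alpha(s)$. The matching lower bound is proved in Appendix C. ∎

## IV. Trees with Only $k$ Centers

The predictions of Soft-Cuts need not belong to $C$. A wrong center that differs from the others only on unbalanced cuts is rarely tested, and so it keeps its weight for a long time. To output an actual center we use a different estimator. It computes exactly the part of the cost that does not depend on $x$, and samples only the remainder. This approach also handles $k$-means.

### A. A compensated estimator

Let $w$ be a positive probability vector on $C$. Let $a$ be the coordinate-wise $w$-median of the centers if $q=1$, and their $w$-mean if $q=2$. Define

$$b_i=\mathrm{cost}(a,c_i),\qquad D=\mathbb E_w\,b_i,\qquad L=\mathbb E_w\,\mathrm{cost}(x,c_i).$$

Let $S(x)$ be the set of cuts separating $x$ from $a$, and let $\sigma_j^2=\mathrm{Var}_w(c_{ij})$. For a cut $\omega=(j,\theta)$ define the following quantities.

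| | $f_i(\omega)$ | $v(\omega)$ | $p(\omega)$ |
|---|---|---|---|
| $q=1$ | $2\cdot\mathbf 1\{\omega\in S(c_i)\}$ | $1$ | $w\{i:\omega\in S(c_i)\}$ |
| $q=2$ | $2(c_{ij}-a_j)\,\mathrm{sgn}(\theta-a_j)$ | $\sigma_j+\lvert\theta-a_j\rvert$ | $\sigma_j^2/v(\omega)^2$ |

In both cases,

$$\mathrm{cost}(x,c_i)=\mathrm{cost}(x,a)+b_i-\int_{S(x)}f_i\,d\omega,\qquad \mathbb E_wf_i^2=4pv^2 . \tag{5}$$

In this section and Appendix B, the sampling rate is $\rho=v/\ell$ with $\ell=1+\ln(1/p)$, and $\eta\in(0,1/800]$ is a free parameter. Cuts with $p=0$ have $f_i=0$ for all $i$ and are never sampled. Define the truncated increments

$$J_i(\omega)=\frac{\eta f_i(\omega)}{\rho(\omega)}\,\mathbf 1\Big\{|f_i(\omega)|\le \frac{v(\omega)}{8\eta}\Big\}.$$

Fix a finite dataset $X$, and use only cuts that meet the bounding box of $X\cup C$. Choose $\lambda>0$ so small that $\lambda\int\rho\le1/2$ and $\lambda b_i\le1$ for all $w$ and $i$. One *step* from the state $w$ does exactly one of the following, and then renormalizes the weights.

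- With probability $1/2$, it multiplies each $w_i$ by $e^{-2\lambda\eta b_i}$.
- With probability density $\lambda\rho(\omega)$, it asks the cut $\omega$. The answer that differs from that of $a$ is called a *surprise*. A surprise multiplies each $w_i$ by $e^{J_i(\omega)}$, and the other answer changes nothing.
- With the remaining probability, it does nothing.

The *activity* of a step is $\lambda D$, plus $1$ if the step is a surprise.

**Lemma 3.** *Suppose the answers are those of $x\in X$. A step has expected activity at most $3\lambda L$. It moves $w$ in total variation by at most $3\eta$ times its activity. The change in the weight $w_*$ of $c_*$ satisfies*

$$\mathbb E[\Delta\ln w_*]\ge\lambda\eta\,\big(L-\mathrm{opt}(x)-169\,\eta L\big).$$

### B. Price $1+\epsilon$

The tree of all possible runs of this process is far too large. We keep only the branches that are close to the answers of some center. This leaves polynomially many branches and loses little for any point.

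**Proposition 2.** *For $q\in\{1,2\}$ and every finite $X$, there is a shortlist tree with factor $1+O(\eta)$ for all $x\in X$. It has at most $k^{1+5/\eta^2}$ leaves in expectation, and its lists are subsets of $C$ of size $O(\eta^{-2}\ln^2k)$. The implied constants are absolute.*

Lemma 3 and Proposition 2 are proved in Appendix B.

**Theorem 2 (Trees with $k$ centers).** *Let $q\in\{1,2\}$ and $\epsilon\in(0,1)$. For every finite $X$ and every $C$, there is a threshold tree with labels in $C$ and at most $2^{\mathrm{poly}(1/\epsilon)}k^{O(1/\epsilon^2)}$ leaves such that*

$$\sum_{x\in X}\mathrm{cost}(x,T(x))\le(1+\epsilon)\sum_{x\in X}\mathrm{opt}(x).$$

*Conversely, for every $s>1$,*

$$\liminf_{k\to\infty}\bar\Pi_q(k,k^s)\ge\alpha(s)\ge1+s^{-1/2}.$$

*Proof.* Let $\eta$ be a small constant times $\epsilon$. Apply Proposition 2 twice, and then Lemma 1 with $\xi=\eta$. The factor is $1+O(\eta)$, and the expected number of leaves is at most

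$$k^{1+5/\eta^2}\exp\big(\mathrm{poly}(1/\eta,\ln\ln 3k)\big)\le2^{\mathrm{poly}(1/\eta)}k^{2+5/\eta^2}.$$

All labels lie in $C$, so the excess of the cost over $\sum_x\mathrm{opt}(x)$ is nonnegative. By Markov's inequality, some outcome has both its excess and its number of leaves at most three times their expectations. The converse is proved in Appendix C. ∎

## V. Discussions

### A. Exact constants beyond Theorem 1

We have identified the limit only for $\Pi_1$. For $\bar\Pi_1$ and $\bar\Pi_2$, Theorem 2 determines the exponent up to a constant factor. We do not know whether $\bar\Pi_1(k,k^s)$ also converges to $\alpha(s)$. Our $k$-means lower bound uses the restriction to $k$ labels, so a smaller exponent may suffice for $\Pi_2$.

### B. Running time

Theorem 1 gives a polynomial-time algorithm for each fixed $s$. Theorem 2 is a statement about tree size. Its construction is explicit, but the number of steps depends on the ratio between the largest and smallest distances in the instance, and we do not claim a polynomial running time.

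## VI. Conclusion

Polynomially many leaves make the price of explainability arbitrarily close to $1$, in every dimension and for both standard objectives. For $k$-medians with one center per leaf, the required exponent is the reciprocal of the capacity of a binary symmetric channel. In the limit, no dataset is harder to explain than noisy copies of orthogonal codewords.

## Appendix A: Proofs for Soft-Cuts

We prove Proposition 1, using the notation of Section III.

### A. Number of leaves

Let $W$ be the total live weight at a node. Removing centers only lowers $W$. By Lemma 2(a), the values of $W^{1/t}$ at two children therefore sum to at most the value at their parent. The root has $W=k$, and every leaf has $W\ge e^{-\eta B}$. By (3), the number of leaves is at most $(ke^{\eta B})^{1/t}=k^s$.

### B. Some prediction is good

Fix $x$, and write $\mathrm{opt}=\mathrm{opt}(x)$ and $\alpha_0=\eta/(2g)\ge1$. Let $p_n$ be the vote at the $n$-th node on the path of $x$, and set

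$$Y_n=\int|y_x-\varphi(p_n)|\,d\omega .$$

We claim that

$$\mathbb E\min_nY_n\le\alpha(s)\,\mathrm{opt}. \tag{6}$$

Consider an internal node $n$ at which $c_*$ is live. Let $Z_n=\int\rho(p_n)\,d\omega$, and let $o_n$ be the measure of the cuts that separate $x$ from all live centers. The cuts with $p_n\in\{0,1\}$ contribute exactly $o_n$ to each of $Y_n$ and $\mathrm{opt}$.

Let $A_n$ be the increase in the score of $c_*$ at this node. Let $G_n=\ln(1/r_y)$, where $y$ is the answer of $x$ to the sampled cut. Write $\mathbb E_n$ for expectation given the path up to node $n$. The sampling rule and Lemma 2(b) give

$$\mathbb E_nA_n=\frac{\mathrm{opt}-o_n}{Z_n},\qquad \mathbb E_nG_n\ge\frac{2g\,(Y_n-o_n)}{Z_n}.$$

Since $\eta\ge2g$, it follows that

$$\mathbb E_n[G_n-\eta A_n]\ge\frac{2g\,(Y_n-\alpha_0\,\mathrm{opt})}{Z_n}. \tag{7}$$

Let $\tau$ be the first $n$ at which $c_*$ is not live or $Y_n\le\alpha_0\,\mathrm{opt}$. This is a bounded stopping time, because a leaf at which $c_*$ is live has $Y_n=\mathrm{opt}$.

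Just after the last of the first $\tau$ updates, and before any center is removed, $c_*$ has weight $\exp(-\eta\sum_{n<\tau}A_n)$. At that moment the total weight is at most $k\exp(-\sum_{n<\tau}G_n)$. Hence $\sum_{n<\tau}(G_n-\eta A_n)\le\ln k$, and (7) gives

$$\mathbb E\sum_{n<\tau}\frac{Y_n-\alpha_0\,\mathrm{opt}}{Z_n}\le\frac{\ln k}{2g}. \tag{8}$$

Every term of this sum is positive. Let $U=(\min_nY_n-\alpha_0\,\mathrm{opt})_+$. If $U>0$, then $c_*$ is not live at time $\tau$, so $\sum_{n<\tau}A_n>B$. In all cases, therefore,

$$BU\le\sum_{n<\tau}(Y_n-\alpha_0\,\mathrm{opt})A_n .$$

Take expectations and use $\mathbb E_nA_n\le\mathrm{opt}/Z_n$ together with (8). This gives $\mathbb EU\le\mathrm{opt}\cdot\ln k/(2gB)$. By (3),

$$\mathbb E\min_nY_n\le\frac{\eta B+\ln k}{2gB}\,\mathrm{opt}=\frac{\mathrm{opt}}{2\nu},$$

which is (6).

### C. The lists

By uniform continuity there is $\delta=\delta(s,\xi)\in(0,1)$ such that $|p-p'|\le\delta$ implies $|\varphi(p)-\varphi(p')|\le\xi$.

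Call the root a *checkpoint*. Call a later node a checkpoint if its total weight is less than $1-\delta$ times that of the previous checkpoint on its path. Each path has at most $1+(\ln k+\eta B)/\delta=O_{s,\xi}(\log k)$ checkpoints.

At a checkpoint with vote $p'$, let $\tilde\varphi(\omega)$ be $(\varphi(p'(\omega))-\xi)/(1-2\xi)$, clipped to $[0,1]$. Define a point $z$ by

$$z_j=c_{1j}+\int_{\mathbb R}\big(\tilde\varphi(j,\theta)-y_{c_1}(j,\theta)\big)\,d\theta .$$

The integrand has bounded support. Since $x_j-z_j=\int(y_x-\tilde\varphi)\,d\theta$, we have $\|x-z\|_1\le\int|y_x-\tilde\varphi|\,d\omega$. The list at a leaf consists of the points $z$ of the checkpoints on its path.

Take any node $n$ on the path of $x$, and let $p'$ and $z$ belong to the last checkpoint at or above it. Weights never increase, so $p'\ge(1-\delta)p_n$ and $1-p'\ge(1-\delta)(1-p_n)$. Thus $|p'-p_n|\le\delta$ on every cut. It follows that

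$$|y-\tilde\varphi|\le\frac{|y-\varphi(p_n)|}{1-2\xi}\qquad\text{for }y\in\{0,1\}.$$

Hence $\|x-z\|_1\le Y_n/(1-2\xi)$, and (6) completes the proof. ∎

## Appendix B: Proofs for Trees with $k$ Centers

We use the notation of Section IV, and write $\mathrm{opt}=\mathrm{opt}(x)$ and $\rho(S)=\int_S\rho\,d\omega$.

### A. One step

*Proof of Lemma 3.* The point $a$ minimizes $z\mapsto\mathbb E_w\,\mathrm{cost}(z,c_i)$, so $D\le L$. We also have

$$\rho(S(x))\le\int_{S(x)}v\,d\omega\le2L. \tag{9}$$

For $q=1$, the integral equals $\|x-a\|_1\le L+D$. For $q=2$, it equals $\sum_j(\sigma_j|x_j-a_j|+\tfrac12(x_j-a_j)^2)$, which is at most $D+\|x-a\|_2^2=L$. The bound on the expected activity follows.

Next, $|J_i|\le\ell/8$, and (5) gives $\mathbb E_wJ_i^2\le4\eta^2\ell^2e^{1-\ell}$. Therefore

$$\mathbb E_w(e^{J_i}-1-J_i)\le2\eta^2\ell^2e^{1-7\ell/8}\le4\eta^2,\qquad \mathbb E_w|J_i|\le2\eta\ell e^{(1-\ell)/2}\le2.5\,\eta. \tag{10}$$

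Multiplying the weights by factors $u_i$ and renormalizing moves $w$ by at most $\mathbb E_w|u_i-1|$ in total variation. This is at most $2\lambda\eta D$ for the first type of step, and at most $3\eta$ for a surprise by (10). This proves the second claim.

The truncation in $J_i$ has no effect when $q=1$. When $q=2$, it acts in coordinate $j$ only if $|\theta-a_j|<16\eta|c_{ij}-a_j|$. The cuts of $S(x)$ in that coordinate lie on one side of $a_j$, so

$$\Big|\int_{S(x)}(f_i-\rho J_i/\eta)\,d\omega\Big|\le32\,\eta\,b_i. \tag{11}$$

For $q=2$ we also have $b_*\le2\|x-a\|_2^2+2\,\mathrm{opt}\le4L$. Let $u_i$ be the factors applied in the step. By (5) and (11),

$$\mathbb E\ln u_*\ge-\lambda\eta\big(\mathrm{opt}-\mathrm{cost}(x,a)\big)-128\,\lambda\eta^2L .$$

For the normalizing constant, use $\ln z\le z-1$, the bound $e^{-z}\le1-z+z^2/2$ for $z\ge0$, and $\lambda b_i\le1$. With (5) and (9)–(11), these give

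$$\begin{aligned}\mathbb E\ln\sum_iw_iu_i&\le-\lambda\eta D+\lambda\eta^2D+\lambda\int_{S(x)}\rho\,(\mathbb E_wJ_i+4\eta^2)\,d\omega\\&\le-\lambda\eta\big(L-\mathrm{cost}(x,a)\big)+41\,\lambda\eta^2L .\end{aligned}$$

Subtracting the two estimates proves the last claim. ∎

### B. Two auxiliary lemmas

The first lemma assigns a penalty to each answer that disagrees with a given center.

**Lemma 4 (Penalties).** *For every state $w$, center $c$ and $\gamma\in(0,1]$, there is a function $\kappa\ge0$ on the cuts with $\rho>0$ such that, for all $x\in X$,*

$$\int\rho\,e^{-\kappa}\,d\omega\le9\gamma\big(D+2\rho(S(c))\big),\qquad \int_{\{y_x\ne y_c\}}\rho\,\kappa\,d\omega\le\frac{3}{\gamma}\,\mathrm{cost}(x,c). \tag{12}$$

*Proof.* For $q=1$, take $\kappa=\ln(1/(\gamma p))$. Then $\int\rho e^{-\kappa}\le\gamma\int p=\gamma D$, and $\rho\kappa\le1+\ln(1/\gamma)\le1/\gamma$.

For $q=2$, fix a coordinate $j$ with $\sigma=\sigma_j>0$. Here $c_j$ denotes the $j$-th coordinate of $c$. Note that $\ell=1+2\ln(v/\sigma)$. Let $v_c$ and $\ell_c$ be the values of $v$ and $\ell$ at $\theta=c_j$, and let $r=|\theta-c_j|$. Then $v\le v_c+r$ and $r\le v+v_c$. Take

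$$\kappa=3\Big(\ln\frac{r}{\gamma v_c}\Big)_+ .$$

We claim that $\rho\le(2v_c+r)/\ell_c$. If $v\ge v_c$, this follows from $\ell\ge\ell_c$. If $v<v_c$, it follows from $\ell_c\le\ell\,(1+2\ln(v_c/v))\le2\ell v_c/v$. Hence

$$\int\rho\,e^{-\kappa}\,d\theta\le\frac2{\ell_c}\int_0^\infty(2v_c+r)\min\Big(1,\frac{\gamma v_c}{r}\Big)^3dr\le\frac{9\gamma v_c^2}{\ell_c}.$$

Coordinate $j$ contributes $\int_\sigma^{v_c}(v/\ell)\,dv\ge(v_c^2-\sigma^2)/(2\ell_c)$ to $\rho(S(c))$, and $\sigma^2$ to $D$. Summing over $j$ gives the first inequality in (12).

For the second, we show that $\rho\kappa\le6r/\gamma$. If $r\le v_c$, then $\rho\le2v_c$ and $\kappa\le3r/(\gamma v_c)$. If $r>v_c$, then $v\le2r$ and $\ln(r/v_c)\le\ln(2v/\sigma)\le\ell$, so

$$\rho\kappa\le3v\big(1+\ln(1/\gamma)\big)\le6r/\gamma .$$

Integrate over $0\le r\le|x_j-c_j|$ and sum over $j$. ∎

The second lemma is a crude version of the known $k$-leaf bounds [2], [6]. We include its short proof.

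**Lemma 5.** *For nonempty $A\subseteq C$, there is a random tree with $|A|$ leaves and labels in $A$ such that $\mathbb E\,\mathrm{cost}(x,T(x))\le10k^3\,\mathrm{opt}(x)$ whenever $c_*\in A$.*

*Proof.* If $|A|\ge2$, take $c,c'\in A$ maximizing $\Delta=\mathrm{cost}(c,c')$. Draw coordinate $j$ with probability $|c_j-c'_j|^q/\Delta$. Cut at the midpoint of the widest gap between consecutive $j$-th coordinates of points of $A$, and recurse on both sides.

The cut can separate $x$ from $c_*$ only if $|x_j-c_{*j}|\ge|c_j-c'_j|/(2k)$. This has probability at most $(2k)^q\,\mathrm{opt}/\Delta$, and the final cost is then at most $2\,\mathrm{opt}+2\Delta$. There are fewer than $k$ levels, so the expected cost is at most $(2+8k^3)\,\mathrm{opt}$. ∎

### C. Proof of Proposition 2

**Construction.** Set

$$M=\frac{\ln k}{\eta^2},\qquad R=\lceil\ln(k^3/\eta)\rceil,\qquad \gamma_r=\frac{2^{-r}}{18}.$$

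Choose an integer $n_0\ge1$ such that $\lambda n_0\,\mathrm{opt}(x)\ge M$ for all $x\in X$ with $\mathrm{opt}(x)>0$.

The *full tree* runs $R$ phases along every branch, with independent randomness at each node. A phase starts from the uniform weights. It takes steps until its total activity reaches $M$ or it has taken $n_0$ steps. A step that asks a cut has two children, and any other step has one.

In phase $r$, an answer that disagrees with a center charges that center the penalty $\kappa$ of Lemma 4, for the current state and $\gamma=\gamma_r$. The center *dies*, permanently, if its penalties within phase $r$ exceed $\gamma_rM$. Deaths do not affect the weights.

Delete all nodes at which every center is dead. Every remaining internal node keeps a child, namely one that agrees with a living center. Contract the nodes that have a single child. At each remaining leaf, attach the tree of Lemma 5 for the centers alive there.

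A point $x$ follows its path in the full tree at least as long as $c_*$ is alive. The number of final leaves is the number of pairs consisting of a leaf of the full tree and a center alive at it.

**Number of leaves.** Fix a center $c$. Give the root the value $F=1$. At each step of phase $r$, multiply $F$ by

$$\exp\big(-36\gamma_r\cdot\text{activity}-\text{penalty of }c\big).$$

Consider a node of phase $r$ and write $\gamma=\gamma_r$. The answer agreeing with $c$ is a surprise exactly when the cut lies in $S(c)$. The expected sum of $F$ over the children, divided by the value at the node, is therefore at most

$$e^{-36\gamma\lambda D}\Big(1-\lambda\rho(S(c))\,(1-e^{-36\gamma})+\lambda\int\rho\,e^{-\kappa}\,d\omega\Big).$$

Since $36\gamma\le1$, we have $1-e^{-36\gamma}\ge18\gamma$. By (12), the expression is at most $e^{-36\gamma\lambda D}(1+9\gamma\lambda D)\le1$. So the expected sum of $F$ over the leaves of the full tree is at most $1$.

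Each phase has activity at most $M+2\le2M$. At a leaf where $c$ is alive, it follows that $F\ge\exp(-73M\sum_r\gamma_r)\ge e^{-5M}$. Summing over $c$, the expected number of final leaves is at most $ke^{5M}=k^{1+5/\eta^2}$.

**Some state is good.** Fix $x\in X$ with $\mathrm{opt}>0$ and follow its path in the full tree. We consider only states from which a step is taken. Call a state *good* if $L-\mathrm{opt}\le400\eta L$. This implies $L-\mathrm{opt}\le800\eta\,\mathrm{opt}$.

Within a phase, let $\tau$ be the number of steps taken before the first good state or the end of the phase. At a state that is not good, Lemma 3 gives $\mathbb E[\Delta\ln w_*]\ge\lambda\eta(L-\mathrm{opt})/2$. The quantity $\ln w_*$ starts at $-\ln k$ and never exceeds $0$. Conditionally on the earlier phases, we obtain

$$\mathbb E\sum_{n<\tau}\lambda(L_n-\mathrm{opt})\le\frac{2\ln k}{\eta},\qquad \mathbb E\sum_{n<\tau}\lambda L_n\le\frac{M}{200}. \tag{13}$$

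If the phase has no good state, then either its first $\tau$ steps have activity at least $M$, or $\tau=n_0$ and $\sum_{n<\tau}\lambda L_n\ge M$. By (13), Lemma 3 and Markov's inequality, this has probability at most $3/200+1/200=1/50$.

Exactly one of three cases occurs.

1. A good state is reached while $c_*$ is alive.
2. The center $c_*$ dies before any good state is reached.
3. No good state is reached and $c_*$ never dies.

Case 3 has probability at most $50^{-R}$. In cases 1 and 2, let $U$ be the minimum of $L-\mathrm{opt}$ over the states visited while $c_*$ is alive. In case 3, let $U=0$.

In case 1 we have $U\le800\eta\,\mathrm{opt}$. In case 2, suppose that $c_*$ dies in phase $r$, and let $\kappa_n$ be its penalty at step $n$ of that phase. Then

$$U\le\frac1{\gamma_rM}\sum_{n<\tau}(L_n-\mathrm{opt})\,\kappa_n .$$

By (12), each $\kappa_n$ has conditional expectation at most $3\lambda\,\mathrm{opt}/\gamma_r$. By (13), the right side therefore has expectation at most $6\eta\,\mathrm{opt}/\gamma_r^2$, given the earlier phases. Those phases must all have had no good state, so

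$$\mathbb EU\le800\eta\,\mathrm{opt}+\sum_{r\ge1}50^{-(r-1)}\,\frac{6\eta\,\mathrm{opt}}{\gamma_r^2}=O(\eta)\,\mathrm{opt}. \tag{14}$$

**The lists.** In each phase, mark as checkpoints the initial state and each state at which the activity of the phase first reaches or passes a new multiple of $1/(15\eta)$. A phase has $O(\eta^{-1}\ln k)$ checkpoints. By Lemma 3, every state is within total variation $1/5$ of the latest checkpoint.

The list at a final leaf contains its label from Lemma 5. For each checkpoint $w'$ on its path, the list also contains:

- $\lceil\log_2(1/\eta)\rceil$ fresh independent samples from $w'$;
- a center $z\in C$ that minimizes the radius of a closed $\ell_q$ ball around $z$ with $w'$-mass greater than $1/2$.

The list has size $O(R\,\eta^{-1}\ln k\,\ln(1/\eta))=O(\eta^{-2}\ln^2k)$.

In cases 1 and 2, take the state $w$ attaining $U$ and its checkpoint $w'$. Let $G$ be the set of centers of cost at most $\mathrm{opt}+4U$ for $x$. Markov's inequality gives $w(G)\ge3/4$, so $w'(G)>1/2$. The samples therefore miss $G$ with probability at most $\eta$.

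To bound the cost when they do, put $\varrho=(\mathrm{opt}+4U)^{1/q}$. A ball of radius $2\varrho$ around any member of $G$ contains $G$. The ball around $z$ thus has radius at most $2\varrho$, and it meets $G$ because both sets have mass above $1/2$. Hence $\mathrm{cost}(x,z)\le9(\mathrm{opt}+4U)$.

In case 3 we use Lemma 5. Altogether, the best listed center has expected cost at most

$$(1+9\eta)(\mathrm{opt}+4\,\mathbb EU)+10k^3\,50^{-R}\,\mathrm{opt},$$

which is $(1+O(\eta))\,\mathrm{opt}$ by (14). Finally, if $\mathrm{opt}=0$, then $c_*=x$ is never penalized and Lemma 5 gives cost $0$. ∎

## Appendix C: Lower Bounds

### A. The lower bound in Theorem 1

Fix a rational $\nu\in(0,1/2)$ with $s(1-h(\nu))<1$. Let $d\ge k^{s+1}$ be a power of two, and let $c_1,\dots,c_k\in\{\pm1\}^d$ be distinct rows of a Hadamard matrix. Draw $I$ uniformly from $[k]$, and obtain $x$ from $c_I$ by flipping each sign independently with probability $\nu$. All probabilities are rational, so the law of $x$ is the uniform distribution on a finite multiset. Its optimal cost per point is at most $2\nu d$.

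Take any tree with at most $k^s$ leaves. We make three changes, none of which increases its cost.

- Clip the labels to $[-1,1]^d$.
- Remove cuts whose answers are already determined, so that every node reads a new coordinate.
- With $n=\lceil s\log_2k\rceil$, extend each leaf of depth less than $n$ to depth $n$ by reading new coordinates, keeping its label.

The new tree has at most $3k^s$ leaves, and hence depth at most $3k^s$.

Let $V$ be the leaf of $x$, and fix a small $\delta>0$. Given $I$, the flips met in the first $n$ reads are independent Bernoulli$(\nu)$ variables. By the law of large numbers, with probability $1-o(1)$,

$$\mathbb P(V\mid I)\le2^{-n(h(\nu)-\delta)} .$$

The leaves of probability below $k^{-s-\delta}$ have total probability at most $3k^{-\delta}$. So with probability $1-o(1)$,

$$\mathbb P(I\mid V)=\frac{\mathbb P(V\mid I)}{k\,\mathbb P(V)}\le k^{\,s(1-h(\nu))-1+(s+1)\delta}.$$

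The exponent is negative for small $\delta$. Therefore, uniformly over trees,

$$\mathbb E\sum_i\mathbb P(i\mid V)^2=\mathbb E\,\mathbb P(I\mid V)=o(1).$$

Given $V$, an unread coordinate $j$ has mean $(1-2\nu)\sum_i\mathbb P(i\mid V)c_{ij}$. By Cauchy–Schwarz and orthogonality,

$$\mathbb E[\langle x,T(x)\rangle\mid V]\le3k^s+\Big\|\sum_i\mathbb P(i\mid V)\,c_i\Big\|_1\le3k^s+d\Big(\sum_i\mathbb P(i\mid V)^2\Big)^{1/2}.$$

Since $\|x-T(x)\|_1=d-\langle x,T(x)\rangle$, we conclude that

$$\mathbb E\|x-T(x)\|_1\ge(1-o(1))\,d. \tag{15}$$

Thus $\liminf_k\Pi_1(k,k^s)\ge1/(2\nu)$. Letting $\nu$ decrease to $h^{-1}(1-1/s)$ completes the proof. ∎

### B. The lower bound in Theorem 2

For $q=1$, the bound $\alpha(s)$ follows from $\bar\Pi_1\ge\Pi_1$.

For $q=2$, give the distribution above total mass $1$, and add mass $k$ at each $c_i$. The optimal cost is at most $4\nu d$. Consider a tree with at most $k^s$ leaves and at most $k$ distinct labels. We show that its cost is at least $(2-o(1))d$, so we may assume that the cost is at most $2d$.

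Then $\|c_i-T(c_i)\|_2^2\le2d/k$ for every $i$. The centers are at squared distance $2d$ from each other. For $k>4$ the labels $T(c_i)$ are therefore distinct, and so they are all of the labels.

Replace each label $T(c_i)$ by $c_i$, and call the resulting tree $T'$. Between sign vectors, the squared $\ell_2$ distance is twice the $\ell_1$ distance. Minkowski's inequality and (15) give

$$\big(\mathbb E\|x-T(x)\|_2^2\big)^{1/2}\ge\big(2\,\mathbb E\|x-T'(x)\|_1\big)^{1/2}-\sqrt{2d/k}\ge(1-o(1))\sqrt{2d}.$$

The ratio is again at least $(1-o(1))/(2\nu)$, which yields $\alpha(s)$ as before.

Finally, let $\nu=h^{-1}(1-1/s)$. The standard inequality $h(\nu)\ge4\nu(1-\nu)$ gives $1-2\nu\ge s^{-1/2}$. Hence $\alpha(s)\ge1/(1-s^{-1/2})\ge1+s^{-1/2}$. ∎

## Appendix D: Proof of the Selection Lemma

We first compare two distinct points $c$ and $c'$. Let $\Delta=\mathrm{cost}(c,c')$. Draw coordinate $j$ with probability $|c_j-c'_j|^q/\Delta$, and set

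$$y=\frac{2x_j-c_j-c'_j}{c_j-c'_j}.$$

If $q=1$, clip $y$ to $[-1,1]$. Let $\mu=\mathbb Ey$ and $V=\mathbb E(y-1)^2$. For both values of $q$,

$$\mathrm{cost}(x,c')-\mathrm{cost}(x,c)=\Delta\mu,\qquad \mathrm{cost}(x,c)\ge\Delta V/4 .$$

Fix an integer $m\ge4$. Let $\hat y$ be a multiple of $1/m$ in $[-m-1,m+1]$ nearest to $y$. It is determined by threshold cuts on $x_j$. Draw $m^2$ independent coordinates, and output $c$ if the values $\hat y$ have positive sum and $c'$ otherwise. This is a threshold tree with $\exp(O(m^2\log m))$ leaves.

By symmetry assume $\mu>0$, and let $P$ be the probability that the sum is not positive. We claim that $\mu P\le8V/m$. Since $1$ is a grid point,

$$|\hat y-1|\le2|y-1|,\qquad |\hat y-y|\le\frac{1}{2m}+\frac{(y-1)^2}{m}.$$

Also $\mu\ge1-\sqrt V$, so $V<1/4$ implies $\mu>1/2$. There are two cases.

- Suppose $\mu<(1+2V)/m$. Then $V\ge1/4$, and so $\mu\le6V/m$.
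- Otherwise $\mathbb E\hat y\ge\mu/2$, and Chebyshev's inequality gives $P\le16V/(m\mu)^2$. If $V<1/4$, then $\mu P\le32V/m^2\le8V/m$. If $V\ge1/4$, then $\mu P\le\mu\sqrt P\le4\sqrt V/m\le8V/m$.

This proves the claim. The expected cost of the output is therefore at most $1+32/m$ times that of the better point.

For $n$ points, take $m=\lceil64n/\xi\rceil$ and compare each point in turn with the current winner, using fresh randomness. By induction and concavity of the minimum, the final factor is at most $(1+32/m)^n\le1+\xi$. The tree has $\exp(O(nm^2\log m))\le\exp(O((n/\xi)^4))$ leaves. ∎
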